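# An optimal smoothing of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing, relaxation and penalty methods replace a mathematical program with equilibrium constraints (MPEC) by a sequence of smooth problems and compute approximate KKT points of these. We determine the strongest conclusion that such methods can guarantee when the tolerances are only required to tend to zero. The feasible set is assumed to be a compact neighborhood retract. This covers all MPECs with analytic data and compact feasible set, without monotonicity or constraint qualifications. Using auxiliary variables, we construct approximations of the feasible set, each defined by one smooth, regular inequality that does not depend on the objective. For every continuously differentiable objective, the possible limits are exactly the points of zero weak slope. No method that approximates the feasible set continuously can exclude any of these points. Under MPEC-LICQ they are the C-stationary points, and for affine constraints they are characterized by a combinatorial condition. For rational affine constraints an optimal sequence can be computed, but no algorithm can always supply it as a semialgebraic one-parameter family.

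**Key words.** equilibrium constraints – smoothing methods – weak slope – optimality conditions – global convergence

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) asks for the minimum of a function over the solutions of a parametric variational inequality, see [16]. Its natural formulation as a nonlinear program violates the usual constraint qualifications. It is therefore often solved by passing a sequence of smooth approximations to standard software.

We are interested in how much this approach can achieve. Facchinei, Jiang and Qi [4] smoothed the complementarity conditions of a strongly monotone lower level and proved convergence to C-stationary points. They noted that this falls short of the finer, combinatorial optimality conditions, but that no better global guarantee was then known. Many other regularizations have followed, see [8, 19, 24]. Some have M-stationary limits when the subproblems are solved exactly [12], but this advantage is generally lost with inexact solutions [13]. Stronger conclusions have been obtained from second-order conditions [5], or by retaining the complementarity constraints in the subproblems [10]. These last two approaches lie outside the class studied here.

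Three questions arise. Is there a strongest stationarity condition that smooth approximations can guarantee? Does some method attain it? Can a single approximation of the constraints, chosen as in [4] without reference to the objective, attain it for all objectives?

In this paper we answer all three affirmatively when the feasible set is a compact neighborhood retract. The condition is the vanishing of the *weak slope* of Degiovanni and Marzocchi [3], see also [9, 14]. The result is quantitative. For the approximations we construct, the limiting KKT residual near a feasible point is never smaller than the weak slope (Theorem 3). For every regularization, in the sense of Section 2, there are points at which it is no larger (Theorem 4). In particular, under MPEC-LICQ the conclusion of [4] cannot be improved by any regularization with arbitrary vanishing tolerances. Without MPEC-LICQ it can be.

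The closest earlier results we know are the following. Cornet and Czarnecki [1] approximate epi-Lipschitzian sets by smooth sets whose normals converge into Clarke's normal cone; MPEC feasible sets are not of this kind. Jongen, Rückmann and Shikhman [11] showed that C-stationarity governs the topology of the level sets under MPEC-LICQ, and Shikhman [20] illustrates its relevance to regularization. Vichery [23] proved that a homological subdifferential persists under uniform approximation, which is close in spirit to Theorem 4. Our construction borrows from Mather [17] the idea of turning a map into a mapping torus at the cost of an extra circle. Its use to obtain optimal approximations appears to be new. The construction establishes what is possible and is not proposed as a numerical method.

Section 2 contains the assumptions and definitions. The smoothing is constructed in Section 3. Section 4 relates the weak slope to other optimality conditions. Convergence and optimality are proved in Section 5, and computability is treated in Section 6. The last section contains some closing remarks.

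## 2. Problem formulation and preliminaries

We consider the MPEC in the one-level form used in [4]:

$$
\text{(P)}\qquad
\begin{aligned}
\min\ & f(w)\\
\text{s.t. }\ & x\in X_{\rm ad},\quad F(x,y)-\nabla_y g(x,y)\lambda=0,\\
& g(x,y)-z=0,\quad \min(z,\lambda)=0.
\end{aligned}
$$

Here $w=(x,y,z,\lambda)\in\mathbb R^N$, the functions $f$ and $F$ are $C^1$, and $g$ is $C^2$. We denote the feasible set by $\mathcal F$ and the closed unit ball by $B$, and we write $B(w,r)=w+rB$. Two assumptions are in force throughout.

**A1** $\mathcal F$ is nonempty and compact.

**A2** For some $r_0\in(0,1]$ there is a continuous map $\varrho$ from $U:=\mathcal F+r_0B$ to $\mathcal F$ that is the identity on $\mathcal F$.

Every compact, locally contractible set satisfies A2 [7, Theorem A.7]. Since semianalytic sets can be triangulated [15], A2 follows from A1 whenever $F$, $g$ and finitely many constraints defining $X_{\rm ad}$ are real analytic. Both assumptions also hold under the hypotheses of [4] if $X_{\rm ad}$ is convex, because $\mathcal F$ is then the graph of a continuous map on $X_{\rm ad}$ [4, Lemmas 2 and 3].

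We next specify the methods to be compared. A *regularization* is a sequence of problems

$$
(\mathrm P_k)\qquad \min\ f(w)+\pi_k(w,u)\quad\text{s.t.}\quad h_k(w,u)\le0 .
$$

Here $u$ is a vector of auxiliary variables of any dimension, and $\pi_k\ge0$ and the vector function $h_k$ are $C^1$ and independent of $f$. Equations are written as pairs of inequalities. We require the following, for some positive numbers $e_k\to0$.

**R1** The set $M_k:=\{h_k\le0,\ \pi_k\le1\}$ is compact, and $\operatorname{dist}(w,\mathcal F)\le e_k$ for all $(w,u)\in M_k$.

**R2** There is a continuous map $\iota_k:\mathcal F\to M_k$ such that, for every $w\in\mathcal F$, the $w$-part of $\iota_k(w)$ lies in $B(w,e_k)$ and $\pi_k(\iota_k(w))\le e_k$.

If $X_{\rm ad}$ is given by smooth constraints, the smoothing of [4] is a regularization under the hypotheses of that paper. So are the relaxation of [19] and the usual smooth exterior penalties, whenever the sets $M_k$ are bounded. For these, $\iota_k$ is the inclusion.

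We call $\zeta=(w,u)$ an *$(\alpha,\epsilon)$-KKT point* of $(\mathrm P_k)$ if, for some $\nu\ge0$,

$$
\|\nabla(f+\pi_k)(\zeta)+\nabla h_k(\zeta)\nu\|\le\alpha,\quad
h_k(\zeta)\le\epsilon,\quad \pi_k(\zeta)\le\epsilon,\quad
\sum_i\nu_i|h_{k,i}(\zeta)|\le\epsilon. \tag{1}
$$

If $\alpha=\epsilon$ we speak of an $\epsilon$-KKT point. The *limit set* $\mathcal L(f)$ of a regularization consists of all accumulation points of sequences $\{w^k\}$ such that $(w^k,u^k)$ is an $\epsilon_k$-KKT point of $(\mathrm P_k)$, for some $u^k$ and some $\epsilon_k\to0$.

The *weak slope* $|df|(\bar w)$ at $\bar w\in\mathcal F$ is the supremum of the numbers $\sigma\ge0$ for which there are $r>0$ and a continuous map $H:(\mathcal F\cap B(\bar w,r))\times[0,r]\to\mathcal F$ with

$$
\|H(w,t)-w\|\le t,\qquad f(H(w,t))\le f(w)-\sigma t . \tag{2}
$$

We call $H$ a *deformation of rate $\sigma$*, and we call $\bar w$ *critical* if $|df|(\bar w)=0$. Thus a point is critical when feasible descent at a positive rate cannot be chosen continuously around it. Rescaling $t$ shows that criticality is invariant under bi-Lipschitz changes of variables.

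Let $s(w,v)$ be the weak slope at $w$ of the linear function with gradient $v$, and put

$$
\mathcal N(w):=\{-v:\ s(w,v)=0\}.
$$

**Lemma 1.** *Each $\mathcal N(w)$ is a cone containing $0$, the graph of $\mathcal N$ is closed, and*

$$
|df|(w)=s(w,\nabla f(w))\le\operatorname{dist}(-\nabla f(w),\mathcal N(w)).
$$

*Proof.* By (2), adding to $f$ a function with Lipschitz constant $L$ near $w$ changes the weak slope by at most $L$. This gives the equality. It also shows that $s(w,\cdot)$ has Lipschitz constant $1$, which gives the inequality. A deformation at $w$ serves for all nearby points, so $s$ is lower semicontinuous and its zero set is closed. Finally, $s(w,\cdot)$ is positively homogeneous and vanishes at $0$. □

## 3. Smoothing the feasible set

Our aim is a smooth set, close to $\mathcal F$, whose relevant normals are all close to $\mathcal N$. Fix a closed ball $W\supseteq\mathcal F+2B$. We begin by gluing local deformations, in the manner of [2], into a map that moves a feasible point $a$ closer to a given point $b$.

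**Lemma 2.** *Let $Q\subseteq W\times\mathcal F$ be a compact set of pairs $(b,a)$ with $b-a\notin\mathcal N(a)$. There is a continuous map $T:W\times\mathcal F\to\mathcal F$ such that, for every $(b,a)$, either*

$$
\|b-T(b,a)\|<\|b-a\|,
$$

*or else $T(b,a)=a$ and $(b,a)\notin Q$.*

*Proof.* Let $(b_0,a_0)\in Q$. By Lemma 1, the function $\|b_0-\cdot\|^2$ has a deformation $H$ of positive rate at $a_0$. The difference $\|b-\cdot\|^2-\|b_0-\cdot\|^2$ has Lipschitz constant $2\|b-b_0\|$. Hence $H$ has positive rate for all $b$ near $b_0$.

Take a small continuous function $\beta\ge0$ that is positive at $(b_0,a_0)$ and supported near this point. Extend $(b,a)\mapsto H(a,\beta(b,a))$ by the value $a$ outside the support. This map is continuous, strictly reduces the distance to $b$ where $\beta>0$, and fixes $a$ elsewhere.

Finitely many sets $\{\beta>0\}$ cover $Q$. Let $T(b,\cdot)$ be the composition of the corresponding maps. If the distance to $b$ does not decrease, then every one of these maps fixes $a$ and every $\beta$ vanishes at $(b,a)$. Thus $(b,a)\notin Q$. □

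Fix $r\in(0,1/4]$. We call a vector $\gamma$ *$r$-normal at $w$* if $\gamma\ne0$ and there are $a\in\mathcal F$ and a unit vector $q\in\mathcal N(a)$ with

$$
\|w-a\|<4r,\qquad \big\|\gamma/\|\gamma\|-q\big\|<4r .
$$

This is an open condition on $(w,\gamma)$. We apply Lemma 2 to the compact set $Q$ of pairs $(b,a)\in W\times\mathcal F$ such that

$$
\|b-b_0\|+\|a-a_0\|\ge r^2\quad\text{whenever } a_0\in\mathcal F,\ b_0-a_0\in\mathcal N(a_0). \tag{3}
$$

The construction starts from the identity

$$
\tfrac12\operatorname{dist}^2(w,\mathcal F)=\min_{b\in\mathbb R^N,\ a\in\mathcal F}\big(\|w-b\|^2+\|b-a\|^2\big).
$$

We keep two copies of the pair $(b,a)$, together with a periodic variable $t$. As $t$ advances, weight passes from one copy to the other, while the receiving copy is tied to the image of the first under $T$. The roles are then exchanged. The derivative in $t$ can vanish only where this transfer makes almost no progress. The intermediate point $b$ keeps the derivatives of $T$, over which we have no control, out of the gradient in $w$.

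By Tietze's theorem and projection onto $W$, extend $\varrho$ from $U$, and $(b,a)\mapsto T(b,\varrho(a))$ from $W\times U$, to continuous $W$-valued maps on $\mathbb R^N$ and $\mathbb R^{2N}$. Let $R_j$ and $T_j$ be their mollifications with radius $j^{-1/4}$. These are smooth, take values in $W$, and converge uniformly on compact sets. Moreover, $\|\nabla R_j\|=O(j^{1/4})$. Choose also $C^\infty$ functions as follows.

- $D:\mathbb R^N\to[0,1]$ vanishes on $\mathcal F$ and equals $1$ outside $U$.
- $\psi:\mathbb R^N\to[0,\infty)$ is convex and coercive, and vanishes on $W$.
- $\omega:[0,1]\to[0,1]$ is nondecreasing, equals $0$ on $[0,1/3]$ and equals $1$ on $[2/3,1]$.
- $\kappa:[0,1]\to[0,1]$ vanishes near $0$ and $1$, equals $1$ on $[1/3,2/3]$ and is nonincreasing on $[2/3,1]$.

For $p=(b,a)$ put $\Psi(p):=\psi(b)+\psi(a)$ and

$$
V_j(w,p):=\|w-b\|^2+\|b-R_j(a)\|^2+D(a).
$$

For $p'=(b',a')$ and $t\in[0,1]$ define

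$$
\begin{aligned}
G_j(w,p,p',t):={}&(1-\omega(t))V_j(w,p)+\omega(t)V_j(w,p')+j\kappa(t)\|a'-T_j(p)\|^2\\
&+\Psi(p)+\Psi(p')+\frac{\omega(t)-t}{j}.
\end{aligned} \tag{4}
$$

Extend $G_j$ to all real $t$ by the rule $G_j(w,p,p',t+1)=G_j(w,p',p,t)$. On both sides of $t=1$ it equals $V_j(w,p')+\Psi(p)+\Psi(p')+(1-t)/j$. Hence it is smooth, with period $2$ in $t$.

Finally, write a nonzero $\xi\in\mathbb R^2$ as $\|\xi\|(\cos\pi t,\sin\pi t)$, let $u:=(p,p',\xi)\in\mathbb R^{4N+2}$, and set

$$
\Pi_j(w,u):=G_j(w,p,p',t)+(\|\xi\|-2)^2 .
$$

We shall use the sets $\Omega_j:=\{\Pi_j\le4r^2\}$ and $\Sigma_j:=\{r^2\le\Pi_j\le4r^2\}$.

**Lemma 3.** *For all sufficiently large $j$:*

*(i) $\Omega_j$ is compact, and on it $\|\xi\|>1$ and $\operatorname{dist}(w,\mathcal F)\le4r$;*

*(ii) $\Pi_j(w,u)<r^2$ if $w\in\mathcal F$, $p=p'=(w,w)$ and $\xi=(2,0)$;*

*(iii) at every point of $\Sigma_j$ where $\nabla_u\Pi_j=0$, the vector $\nabla_w\Pi_j$ is $r$-normal at $w$.*

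*Proof.* Let $1/j\le r^2$. The last term in (4) is at least $-r^2$, and all other terms of $\Pi_j$ are nonnegative. On $\Omega_j$ their sum is therefore at most $5r^2<1$. This bounds $p$, $p'$ and $\xi$ independently of $j$, and gives $\|\xi\|\ge2-\sqrt5\,r>1$.

One of the two copies, say $p$, has $V_j(w,p)\le5r^2$. Then $a\in U$ and $\|w-R_j(a)\|\le\sqrt{10}\,r$. Since $R_j\to\varrho$ uniformly on $U$, (i) follows. At the points in (ii) we have $\Pi_j=\|w-R_j(w)\|^2$, which tends to $0$ uniformly on $\mathcal F$.

Suppose that (iii) fails for infinitely many $j$, and choose a violating point for each of them. We omit the index $j$ from its components and assume, by symmetry, that $t\in[0,1]$. Write $V=V_j(w,p)$ and $V'=V_j(w,p')$. Stationarity in $\xi$ gives $\|\xi\|=2$ and

$$
\dot\omega(t)\Big(V'-V+\frac1j\Big)+j\dot\kappa(t)\|a'-T_j(p)\|^2=\frac1j . \tag{5}
$$

If $t\ge2/3$, the left side is nonpositive, which is impossible. Suppose that $t\le1/3$, so that $\omega=\dot\omega=0$. If $\kappa(t)=0$, then $\dot\kappa(t)=0$. If $\kappa(t)>0$, then $a'$ is stationary for the convex function $j\kappa(t)\|\cdot-T_j(p)\|^2+\psi$, whose only minimizer is $T_j(p)\in W$. In both cases the left side of (5) vanishes, which is again impossible.

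Hence $1/3<t<2/3$, where $\kappa=1$ and $\dot\kappa=0$. Now (5) gives $\dot\omega(t)>0$, so $\omega(t)>0$, and it gives

$$
V<V'+1/j . \tag{6}
$$

Consequently $V\le(1-\omega)V+\omega V'+1/j\le6r^2<1$. Thus $a\in U$ and $\|w-b\|<1$, so $b\in W$ by (i).

The function $G_j$ is strictly convex in $b'$, and both $w$ and $R_j(a')$ lie in $W$. Stationarity in $b'$ therefore gives $b'=(w+R_j(a'))/2$. Stationarity in $a'$ gives $2j(a'-T_j(p))=O(j^{1/4})$, and hence

$$
j\|a'-T_j(p)\|^2\to0 . \tag{7}
$$

Pass to a subsequence along which $(w,b,a)$ converges to $(\bar w,\bar b,\hat a)$. Put $\bar a:=\varrho(\hat a)$ and $a^+:=T(\bar b,\bar a)\in\mathcal F$. By (7), both $a'$ and $R_j(a')$ tend to $a^+$, so $V'\to\frac12\|\bar w-a^+\|^2$. From (6) and Lemma 2 we obtain

$$
\begin{aligned}
\|\bar w-\bar b\|^2+\|\bar b-\bar a\|^2+D(\hat a)
&\le\tfrac12\|\bar w-a^+\|^2\\
&\le\|\bar w-\bar b\|^2+\|\bar b-a^+\|^2\\
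&\le\|\bar w-\bar b\|^2+\|\bar b-\bar a\|^2 .
\end{aligned}
$$

Equality must hold throughout. By Lemma 2, $a^+=\bar a$ and $(\bar b,\bar a)\notin Q$. Equality in the second line gives $\bar b=(\bar w+\bar a)/2$. It follows that

$$
\nabla_w\Pi_j=2(1-\omega)(w-b)+2\omega(w-b')\ \to\ \bar w-\bar a=2(\bar b-\bar a).
$$

Moreover, $V$ and $V'$ tend to $\frac12\|\bar w-\bar a\|^2$, and all the other terms of $\Pi_j$ tend to $0$. Since our points lie in $\Sigma_j$, we get $\sqrt2\,r\le\|\bar w-\bar a\|\le\sqrt8\,r$.

By (3), there is a pair with $b_0-a_0\in\mathcal N(a_0)$ and $\|\bar b-b_0\|+\|\bar a-a_0\|<r^2$. As $\|\bar b-\bar a\|\ge r/\sqrt2$, the vector $b_0-a_0$ is nonzero. The unit vectors along $b_0-a_0$ and $\bar b-\bar a$ differ by at most $2r^2/(r/\sqrt2)<4r$. Also $\|\bar w-a_0\|<\sqrt8\,r+r^2<4r$. Thus $\bar w-\bar a$ is $r$-normal at $\bar w$. Since this is an open condition, we have a contradiction. □

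We can now state the result on which the paper rests.

**Theorem 1.** *Assume A1 and A2. For every $r\in(0,1/4]$ there is a $C^\infty$ function $h:\mathbb R^N\times\mathbb R^{4N+2}\to\mathbb R$ such that:*

*(a) the set $\{h\le1\}$ is compact, and $\operatorname{dist}(w,\mathcal F)\le4r$ on it;*

*(b) $h(w,u(w))<0$ for all $w\in\mathcal F$, where $u(\cdot)$ is an affine map;*

*(c) $\nabla h\ne0$ wherever $h=0$;*

*(d) at every point, either $\|\nabla_wh\|\le r\|\nabla_uh\|$, or $\nabla_wh$ is $r$-normal at $w$.*

*Proof.* Fix $j$ as in Lemma 3 and drop it from the notation. The points of $\Sigma$ at which $\nabla_w\Pi$ is not $r$-normal form a compact set, on which $\nabla_u\Pi\ne0$. Hence there is an integer $\Lambda>0$ such that, at every point of $\Sigma$,

$$
\|\nabla_w\Pi\|<r\Lambda\|\nabla_u\Pi\|\quad\text{or}\quad\nabla_w\Pi\text{ is $r$-normal at }w. \tag{8}
$$

Let $\varphi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,3r^2/2]$ and to $2$ on $[3r^2,\infty)$, with $\varphi(2r^2)=0<\dot\varphi(2r^2)$. Put

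$$
h(w,u):=\varphi(\Pi(w,\Lambda u)),
$$

with $h:=2$ where $\xi=0$. Lemma 3(i) gives smoothness and (a), and Lemma 3(ii) gives (b). If $(w,\Lambda u)\notin\Sigma$, then $h\neq0$ and $\nabla h=0$. At all other points, (c) and (d) follow from (8). □

## 4. Optimality conditions

In this section we explain what criticality means for an MPEC. Recall that $w$ is *B-stationary* if $\nabla f(w)^Td\ge0$ for every tangent direction $d$ of $\mathcal F$ at $w$. Every B-stationary point, and so every local solution, is critical. Indeed, if (2) holds with $\sigma>0$, then any limit $d$ of $(H(w,t)-w)/t$ as $t\downarrow0$ is a tangent direction with $\nabla f(w)^Td\le-\sigma$.

Suppose now that $X_{\rm ad}=\{x:c(x)\ge0\}$, with $c$ of class $C^1$. At $w\in\mathcal F$, consider the components of $F-\nabla_yg\,\lambda$ and of $g-z$, together with those $c_j$, $z_i$ and $\lambda_i$ that vanish at $w$. *MPEC-LICQ* holds if their gradients are linearly independent. The point is *C-stationary* [18] if $\nabla f(w)$ is a linear combination of these gradients in which

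- the coefficients of the $c_j$ are nonnegative, and
- the coefficients of $z_i$ and $\lambda_i$ have a nonnegative product whenever $z_i=\lambda_i=0$.

Such points are called SCS points in [4]. The next proposition is a counterpart, for the weak slope, of the results in [11].

**Proposition 1.** *If MPEC-LICQ holds at $w\in\mathcal F$, then $w$ is critical if and only if it is C-stationary.*

*Proof.* The functions listed above are part of a $C^1$ coordinate system centered at $w$. In these coordinates, $\mathcal F$ is locally a product of lines, half-lines and corners $\{\min(z_i,\lambda_i)=0\}$. As in Lemma 1, we may replace $f$ by its linearization. We parametrize each corner by $z_i-\lambda_i$, which is a bi-Lipschitz change of variables.

We are left with a function $\ell(\tau)=\sum_i\ell_i(\tau_i)$ on a product of lines and half-lines, with each $\ell_i$ positively homogeneous. C-stationarity means that each $\ell_i$ is either nonnegative, or nonpositive on a full line.

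If this fails, some $\ell_i$ is strictly monotone on a line or strictly decreasing on $[0,\infty)$. Translating that coordinate is a deformation of positive rate.

If it holds, let $J$ index the nonpositive functions on full lines, and suppose that $H$ satisfies (2) with $\sigma>0$. On the disc $\{\|\tau_J\|\le r,\ \tau_i=0\text{ for }i\notin J\}$, the map $\tau_J\mapsto\tau_J-H_J(\tau,r)$ has a fixed point by Brouwer's theorem. There $H_J(\tau,r)=0$, so that

$$
0\le\ell(H(\tau,r))\le\ell(\tau)-\sigma r<0,
$$

a contradiction. □

We turn to degenerate problems. Call the constraints *affine* if $F$ and $g$ are affine and $X_{\rm ad}$ is a polyhedron. Then $\mathcal F$ is a finite union of polytopes, and we fix a triangulation of it by straight simplices.

Suppose that $v^Tw$ is constant on a simplex $\Delta$. As in piecewise linear Morse theory [6], the *lower link* of $\Delta$ is the subcomplex of its link spanned by the vertices at which $v^Tw$ is smaller than on $\Delta$. We call $\Delta$ *essential for $v$* if $v^Tw$ is constant on $\Delta$ and the lower link is not contractible. The empty complex counts as not contractible.

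**Theorem 2.** *Assume A1 and let the constraints be affine. A point $w\in\mathcal F$ is critical if and only if it lies in a closed simplex that is essential for $\nabla f(w)$.*

*Proof.* By Lemma 1 it suffices to treat a linear objective with gradient $v$. Let $w$ lie in the relative interior of $\Delta$, and let $L$ be the subspace parallel to $\Delta$. Near $w$, the set $\mathcal F$ coincides with $w+L+K$, where $K\subseteq L^\perp$ is a cone over the link of $\Delta$.

If $v\notin L^\perp$, translation along $L$ shows that $s(w,v)>0$. If $v\in L^\perp$, deformations pass between $L+K$ and $K$ by projection and by taking products, so we may work on $K$. Put $K_c:=\{d\in K:v^Td<c\}$. The set $K_0$ is homotopy equivalent to the lower link: one reduces to zero the barycentric coordinates of all other vertices.

*The "if" part.* Let $v\in L^\perp$, and suppose that $H$ is a deformation of positive rate at $0\in K$. We contract $K_0$ within itself in three steps. First shrink it radially into $B(0,r)$. Then apply $H(\cdot,t)$ for $t$ from $0$ to $r$. Finally follow $H(\tau d,r)$ for $\tau$ from $1$ to $0$. Thus $\Delta$ is not essential. Hence $s(\cdot,v)$ vanishes on the relative interior of every essential simplex, and by Lemma 1 on its closure.

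*The "only if" part.* Suppose that $w$ lies in no essential simplex. We prove $s(w,v)>0$ by downward induction on $\dim\Delta$. We may assume that $v\in L^\perp$, so that $K_0$ is contractible. Then every $K_c$ is contractible, being star-shaped for $c>0$ and homeomorphic to $K_0$ for $c<0$.

For small nonzero $d\in K$, the point $w+d$ lies in the relative interior of a simplex strictly containing $\Delta$, and in no essential simplex. By induction and homogeneity, the weak slope is positive on $K\setminus\{0\}$.

Cover the unit vectors of $K$ by finitely many sets $\{\beta_i>0\}$. Here $\beta_i\ge0$ is small, continuous, and supported in the domain of a deformation $H_i$ of rate $\sigma>0$. For $\|d\|\ge1$ and $e=d/\|d\|$, consider the map

$$
d\mapsto\|d\|\,H_i\big(e,\beta_i(e)/\|d\|\big),
$$

taken to be the identity where $\beta_i(e)=0$. It moves $d$ by at most $\beta_i(e)$ and lowers $v^Td$ by at least $\sigma\beta_i(e)$. Let $S$ be the composition of these maps on $\{\|d\|_\infty\ge R\}$. During the composition, $e$ changes by $O(1/R)$. So, for large $R$, the map $S$ has bounded displacement and lowers $v^Td$ by at least some $\delta>0$.

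Triangulate $K\cap\{\|d\|_\infty\le R\}$, with $K\cap\{\|d\|_\infty=R\}$ as a subcomplex, so that $v^Td$ varies by less than $\delta$ on each simplex. For a simplex $E$, let $m(E)$ be the minimum of $v^Td$ over all simplices containing $E$. Then $S(E)\subseteq K_{m(E)}$ for $E$ in the subcomplex, and $m(E')\le m(E)$ whenever $E'$ is a face of $E$. Since the sets $K_c$ are contractible, $S$ extends skeleton by skeleton with $S(E)\subseteq K_{m(E)}$ for all $E$.

The extended map strictly lowers $v^Td$ everywhere. By compactness, its displacement is bounded on $K$, and its decrease is bounded away from zero. After rescaling $t$, the map $H(d,t):=tS(d/t)$, with $H(d,0):=d$, is a deformation of positive rate. □

Without MPEC-LICQ, criticality can be much more selective than C-stationarity. Consider the example

$$
X_{\rm ad}=[-1,1],\quad F(x,y)=(y_1-x,\ y_2-2x),\quad g(x,y)=y,\quad f=\frac{x}{10}+y_1-\frac{y_2}{2}.
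$$

On $\mathcal F$ we have $f=x/10$, so the only critical point is the solution, at $x=-1$. The origin is C-stationary, and even M-stationary, with coefficients $(0.1,0.9)$ for $(z_1,\lambda_1)$ and $(0,-0.5)$ for $(z_2,\lambda_2)$.

The smoothing $z_i\lambda_i=\mu^2$ of [4] gives the reduced objective

$$
\frac{x}{10}+\frac12\Big(\sqrt{x^2+4\mu^2}-\sqrt{x^2+\mu^2}\Big).
$$

For $\mu>0$ its derivative is negative at $x=\mu$ and positive at $x=10\mu$. These smoothed problems thus have local minimizers converging to the origin.

## 5. Algorithms

We now use the functions of Theorem 1 as constraints.

**Algorithm R.**

*Step 0* Choose $r_k\in(0,1/4]$ and $\epsilon_k\in[0,1]$, both tending to $0$. Let $h_k$ be given by Theorem 1 with $r=r_k$, and set $k:=1$.

*Step 1* Find an $\epsilon_k$-KKT point $(w^k,u^k)$ of

$$
(\mathrm R_k)\qquad\min\ f(w)\quad\text{s.t.}\quad h_k(w,u)\le0 .
$$

*Step 2* Increase $k$ by one and return to Step 1.

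By (a) and (b), the problems $(\mathrm R_k)$ form a regularization, and their global solutions accumulate only at global solutions of (P). By (c), they satisfy the linear independence constraint qualification. In particular they have KKT points, so Step 1 is well defined. No relation between $\epsilon_k$ and $r_k$ is required.

**Theorem 3.** *Assume A1 and A2, and let $f$ be any $C^1$ function. Let $(w^k,u^k)$ be $(\alpha_k,1)$-KKT points of $(\mathrm R_k)$. Then $\{w^k\}$ is bounded. If $w^k\to\bar w$ along a subsequence, then $\bar w\in\mathcal F$ and, along that subsequence,*

$$
|df|(\bar w)\le\liminf\alpha_k .
$$

*In particular, every accumulation point of the sequence $\{w^k\}$ generated by Algorithm R is critical.*

*Proof.* Boundedness and feasibility follow from (a). We may assume that $\alpha_k\to\alpha<\infty$. Let $\nu^k$ be the multiplier in (1) and put $\gamma^k:=\nu^k\nabla_wh_k(w^k,u^k)$. Then

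$$
\|\nabla f(w^k)+\gamma^k\|\le\alpha_k,\qquad \nu^k\|\nabla_uh_k(w^k,u^k)\|\le\alpha_k .
$$

We may therefore assume that $\gamma^k\to\gamma$.

If the first alternative in (d) occurs infinitely often, then $\|\gamma^k\|\le r_k\alpha_k$ for those $k$, and $\gamma=0$. Otherwise there are $a^k\to\bar w$ and unit vectors $q^k\in\mathcal N(a^k)$ with $\|\gamma^k\|q^k\to\gamma$. In both cases Lemma 1 gives $\gamma\in\mathcal N(\bar w)$, and hence

$$
|df|(\bar w)\le\|\nabla f(\bar w)+\gamma\|\le\alpha .
$$

□

The next theorem shows that no regularization does better. Its subproblems need not satisfy a constraint qualification.

**Theorem 4.** *Assume A1 and A2. For every regularization, every $C^1$ function $f$ and every $\bar w\in\mathcal F$, there are $\epsilon_k\to0$ and $(|df|(\bar w)+\epsilon_k,\epsilon_k)$-KKT points $(w^k,u^k)$ of $(\mathrm P_k)$ with $w^k\to\bar w$.*

*Proof.* Put $\sigma:=|df|(\bar w)$ and fix $\epsilon\in(0,1]$. By a diagonal argument, it suffices to show that, for all large $k$, there is a $(\sigma+\epsilon,\epsilon)$-KKT point with $\|w-\bar w\|\le\epsilon$. Suppose that this fails for infinitely many $k$, and consider only those $k$. Let $L\ge1$ be a Lipschitz constant of $f$ on $B(\bar w,1)$. Put $r:=\epsilon/(4L)$ and $\sigma':=\sigma+\epsilon/2$, and assume that $e_k\le r/2$.

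We first construct approximate deformations. Fix $k$, write $h_k^+=\max(h_k,0)$, and set

$$
P:=\pi_k+\frac c2\|h_k^+\|^2,\qquad\Phi:=f+P,\qquad Z:=M_k+B .
$$

By compactness and R1, we can choose $c$ so large that every $\zeta\in Z$ with $P(\zeta)\le\epsilon/2$ satisfies $h_k(\zeta)\le\epsilon$ and $\operatorname{dist}(w,\mathcal F)\le2e_k$. With $\nu=ch_k^+(\zeta)$, such a point satisfies the last three conditions in (1). If also $\|w-\bar w\|\le\epsilon$, our hypothesis forces $\|\nabla\Phi(\zeta)\|>\sigma+\epsilon$.

Mollifying $-\nabla\Phi/\max(\|\nabla\Phi\|,\epsilon/4)$ gives a smooth vector field $\chi$ with $\|\chi\|\le1$ and $\nabla\Phi^T\chi\le-\|\nabla\Phi\|+\epsilon/2$ on $Z$. For $w\in\mathcal F\cap B(\bar w,r/2)$, let $\zeta(t)=(w(t),u(t))$, $0\le t\le r$, be its trajectory starting at $\iota_k(w)$. It stays in $Z$, and $w(t)\in B(\bar w,2r)$.

Whenever $\Phi(\zeta(t))\le\Phi(\zeta(0))$, we have $P(\zeta(t))\le e_k+Lr\le\epsilon/2$. The derivative of $\Phi(\zeta(t))$ is then at most $-\sigma'$. These inequalities therefore persist on $[0,r]$, and

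$$
f(w(t))\le f(w(0))+e_k-\sigma't,\qquad\operatorname{dist}(w(t),\mathcal F)\le2e_k .
$$

For large $k$ define $H_k(w,t):=\varrho(w(t)-w(0)+w)$. This map is continuous. By uniform continuity of $\varrho$ and $f$, there are $\delta_k\to0$ such that

$$
H_k(w,0)=w,\quad\|H_k(w,t)-w\|\le t+\delta_k,\quad f(H_k(w,t))\le f(w)-\sigma't+\delta_k . \tag{9}
$$

We now remove the additive errors. Let $\eta\in(0,1)$, and put $t_i:=2^{-i}r/8$ for $i\ge0$. Choose $k_i$ with $\delta_{k_i}\le\eta t_{i+1}$. For $w\in\mathcal F\cap B(\bar w,t_0)$ and $t=(1+\tau)t_{i+1}$, with $\tau\in[0,1]$, set

$$
H(w,t):=H_{k_{i+1}}\big(H_{k_i}(w,\tau t),(1-\tau)t\big),\qquad H(w,0):=w .
$$

The inner point lies in $B(\bar w,3t_0)$, so $H$ is well defined. The two definitions at $t=t_i$ both give $H_{k_i}(w,t_i)$. By (9),

$$
\|H(w,t)-w\|\le(1+2\eta)t,\qquad f(H(w,t))\le f(w)-(\sigma'-2\eta)t .
$$

In particular, $H$ is also continuous at $t=0$. Thus $\sigma\ge(\sigma'-2\eta)/(1+2\eta)$, which is false for small $\eta$. □

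**Corollary 1.** *Assume A1 and A2. For every $C^1$ objective, the limit set of $(\mathrm R_k)$ is the set of critical points of (P). It is contained in the limit set of every other regularization.*

We call a regularization *optimal* if, for every $C^1$ objective, its limit set is the set of critical points. Theorem 4 and Proposition 1 also yield the following.

**Corollary 2.** *Assume A1 and A2. A C-stationary point at which MPEC-LICQ holds belongs to the limit set of every regularization.*

Thus no regularization can guarantee M- or B-stationarity in general, if the subproblems are solved only to first order and the tolerances are only required to vanish.

## 6. Computability

The functions $h_k$ were obtained by compactness arguments, while the customary regularizations are given by a formula in a parameter $\mu$. We show that this difference cannot be removed.

By a *semialgebraic family* we mean functions $\pi(\mu,w,u)$ and $h(\mu,w,u)$ that are jointly semialgebraic and defined with rational coefficients. The family is optimal if every sequence $\mu_k\downarrow0$ gives an optimal regularization. We use two classical facts. The first-order theory of the real field is decidable [22]. Contractibility of a finite simplicial complex is undecidable, by a result of Novikov; see [21, Appendix].

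**Theorem 5.** *Consider MPECs with rational affine constraints that satisfy A1.*

*(a) There is an algorithm which, given the constraints and $k$, returns a $C^1$ semialgebraic function $h_k$ such that the resulting problems $(\mathrm R_k)$ form an optimal regularization.*

*(b) It is undecidable whether a given rational feasible point is critical. This holds even for a rational linear objective, a strongly monotone $F$, and box constraints at both levels.*

*(c) No algorithm returns an optimal semialgebraic family for every MPEC of the kind described in (b).*

*Proof.* (a) Theorem 1 remains true, for rational $r$, with a $C^1$ semialgebraic function $h$ defined over the rationals. To see this, take a compact rational semialgebraic neighborhood of $\Omega$ that avoids $\xi=0$. On it, approximate $\Pi$ in the $C^1$ norm by a rational polynomial. Let $\varphi$ be a $C^1$ piecewise polynomial with rational data, and use the value $2$ outside the neighborhood. For a close enough approximation, the new composite function has nonzero gradient only on $\Sigma$. The open condition (8) persists on this compact set, so the proof of Theorem 1 applies.

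Compute a rational triangulation of $\mathcal F$. By Theorem 2, the graph of $\mathcal N$ is a union of semialgebraic sets from a finite computable list. The list has one entry for each simplex and each possible lower link, and an entry is included exactly when that lower link is not contractible.

By simplicial approximation, contractibility can be confirmed, when it holds, by enumerating piecewise linear contractions. Run these enumerations for $k$ steps, and let $\mathcal N_k$ be given by the entries not yet discarded. Then $\mathcal N_k\supseteq\mathcal N$, with equality for all large $k$.

Now enumerate semialgebraic functions until one is $C^1$ and satisfies (a)–(d) of Theorem 1, with $r=1/(k+3)$ and with $\mathcal N_k$ in place of $\mathcal N$. Each test is a first-order sentence, and the search terminates by the first paragraph. For large $k$, the function found has all the properties used in Theorem 3.

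(b) Let $\Gamma$ be a simplicial complex with vertices $1,\dots,n$, other than the full simplex. For $x\ge0$ put

$$
\beta(x):=\max_{I\notin\Gamma}\min_{i\in I}x_i,\qquad\theta(x):=2\beta(x)-\|x\|_\infty ,
$$

where $I$ ranges over the nonempty vertex sets that are not faces.

Using $\max(a,b)=a+(b-a)^+$, we can write $\theta$ as a linear function of $(x,y)$, where $y=(Ay+Cx)^+$ and $A$ is strictly lower triangular. Rescaling the components of $y$ gives $\|A\|\le1/2$. Take $F(x,y)=y-Ay-Cx$ and $X_{\rm ad}=[0,1]^n$. Let $g$ describe the box $0\le y_i\le M$, with $M$ so large that the upper bounds are never active. Then $F$ is strongly monotone in $y$, and $x$ is a bi-Lipschitz parameter of $\mathcal F$, on which $f=\theta(x)$. We claim that $x=0$ is critical exactly when $\Gamma$ is not contractible.

The set $K:=\{x\ge0:\beta(x)=0\}$ is the cone over $\Gamma$. For $0\le t\le\beta(x)$, the map $S(x,t):=(x-t\mathbf 1)^+$ lowers both $\beta$ and $\|\cdot\|_\infty$ by $t$. It therefore lowers $\theta$ by $t$, and it reaches $K$ at $t=\beta(x)$. Thus $\{x\ge0:\theta(x)<0\}$ deformation retracts onto $K\setminus\{0\}$, which is homotopy equivalent to $\Gamma$. If $0$ is not critical, the three-step contraction in the proof of Theorem 2 applies to this set. Hence $\Gamma$ is contractible.

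Conversely, let $\Gamma$ be contractible. Then $\{e\in K:\|e\|_\infty=1\}$ admits a homotopy $E$ with $E(\cdot,0)$ constant and $E(\cdot,1)$ the identity. For $\tau\ge0$ and $t>0$ put

$$
S'(\tau e,t):=(\tau+t)\,E\big(e,\min(1,\tau/t)\big),
$$

and let $S'(\cdot,0)$ be the identity. This continuous map on $K$ lowers $\theta$ by $t$ and moves points by at most $3t$ in the maximum norm. Following $S$ until $K$ is reached, and $S'$ afterwards, gives a deformation of positive rate once $t$ is rescaled. This proves the claim, and with it (b).

(c) For an optimal semialgebraic family, $\bar w$ is critical exactly when the following sentence holds: for every $\epsilon>0$ there are $\mu\in(0,\epsilon)$ and an $\epsilon$-KKT point of the corresponding problem with $\|w-\bar w\|<\epsilon$. This is a first-order sentence. An algorithm producing such families would therefore contradict (b). □

## 7. Conclusions

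For MPECs whose feasible set is a compact neighborhood retract, we have shown that a best regularization exists. It uses one smooth, regular inequality, it does not depend on the objective, and its limits are exactly the points of zero weak slope. Under MPEC-LICQ, C-stationarity is therefore the strongest possible guarantee. For degenerate affine constraints, the optimal condition depends on the topology of the feasible descent directions and is undecidable in general.

These statements concern first-order solutions of the subproblems with arbitrary vanishing tolerances. Theorem 4 says nothing about tolerances that decrease at a prescribed rate, or about solvers that enforce second-order conditions. We also give no bound on the conditioning of $(\mathrm R_k)$. It would be useful to identify classes of degenerate MPECs for which an optimal regularization can be written down and solved efficiently.
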